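\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\1}{\mathbf{1}}

\title{On Zeroth-Order Stochastic Quasiconvex Optimization\\ via Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization, from noisy values, of a function of $n$ variables that is only known to have convex sublevel sets. We show that the number of queries is governed by an explicit functional $H$ of the distribution of its values. Every distribution requires $\Omega(H)$ queries. A random walk method uses $\tO(n^3H)$ queries for regular distributions and $\tO(n^3H^2)$ for all distributions. In fixed dimension $\tO(H)$ queries always suffice, but no general bound that is polynomial in $n$ can have an exponent of $H$ below $4/3$. If the volumes of the sublevel sets grow with exponent $\kappa$, as they do with $\kappa=n$ for convex functions, the method finds an $\epsilon$-minimizer with $\tO(n^3\kappa^3\epsilon^{-2})$ queries and has regret $\tO((n\kappa)^{3/2}\sqrt T)$. The powers of $\kappa$, $\epsilon$ and $T$ are optimal.
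\end{abstract}

\section{Introduction}

Suppose that a function $f$ on a convex body $K\subset\R^n$ can be observed only through noisy evaluations at points of our choice. Which property of $f$ makes it possible to minimize it with polynomially many queries? Convexity is sufficient. The random walk method of \citet{LNR} suggests that much less is needed, since such a method rests on two facts: the set being explored is convex, and lowering the level slightly preserves much of its volume. In this paper we assume only that the sublevel sets of $f$ are convex. This is \emph{quasiconvexity}, the multivariate form of unimodality. We then determine what the volumes must satisfy.

For convex $f$, a bound of the form $\mathrm{poly}(n)\epsilon^{-2}$ is due to \citet{AFHKR}. Random walks gave the factors $n^{14}$ \citep{LNR} and $n^{7.5}$ \citep{BLNR}, and Newton-type methods give $n^3$ on domains such as the ball \citep{FHLM}. A recent preprint reports the exponent $2+1/\sqrt2$ \citep{cubic}, while the lower bound has risen from $n^2$ \citep{Shamir} to $n^{5/2}$ \citep{RH}. These upper bounds use convexity of $f$ itself. A quasiconvex function need not have a convex epigraph or log-concave Gibbs measures, and smoothing can destroy its unimodality.

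With exact oracles, random walks do extend to quasiconvex functions \citep{BV}. With noise, unimodal objectives are well understood on an interval \citep{YM,CPF}. In higher dimension, the guarantees we know of either can be exponential in $n$ \citep{GVM}, or assume gradient access or a definite rate of descent towards the minimizer \citep{Cope,HLS,GH}. Some restriction is unavoidable: the quasiconvex function $\min\{2\epsilon,|x-x^*|\}$ is constant outside an exponentially small set.

Here we show that the only obstruction is one that is visible in the distribution of the values of $f$. Let $\Delta_s$ be the drop in level that reduces the relative volume of the sublevel set from $2^{-s+1}$ to $2^{-s}$, and put
\[
H_S=\sum_{s=1}^S\Big(\sum_{j\ge0}2^{-j}\Delta_{s+j}^2\Big)^{-1}.
\]
Consider the task of finding a point in the best $2^{-S}$ fraction of $K$.
\begin{itemize}
\item For \emph{every} convex body and \emph{every} distribution of values, the task requires $\Omega(H_S)$ queries (Theorem~\ref{thm:lower}).
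\item A method that knows nothing about $f$ uses $\tO(n^3H_{S+1}^2)$ queries. It also uses at most $\tO(n^3\sum_{s\le S+1}\Delta_s^{-2})$, which is $\tO(n^3H_{S+1})$ unless the gaps increase abruptly (Theorem~\ref{thm:main}). Up to a factor of two in the target volume, polynomially many queries therefore suffice if and only if $H$ is polynomial.
\item In each fixed dimension, $\tO(H_{S+1})$ queries suffice for every $f$ (Theorem~\ref{thm:fixed}). In high dimension some distributions are harder by a power: no bound $\mathrm{poly}(n)H_{S+1}^{\alpha}$ holds with $\alpha<4/3$ (Theorem~\ref{thm:power}).
\item Under volume growth with exponent $\kappa$, the method needs $\tO(n^3\kappa^3\epsilon^{-2})$ queries and has regret $\tO((n\kappa)^{3/2}\sqrt T)$ (Theorem~\ref{thm:growth}). The lower bounds are $\Omega(\kappa^3\epsilon^{-2})$ and $\Omega(\kappa^{3/2}\sqrt T)$ (Corollary~\ref{cor}).
\end{itemize}
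For convex functions the last item gives $\tO(n^6\epsilon^{-2})$. This improves on the random walk bounds above, though not on methods that use convexity in full. It also shows that convexity of the level sets and their volume growth cannot by themselves give less than $n^3\epsilon^{-2}$. We do not know whether the factor $n^3$ in our upper bounds is needed, nor where in $[4/3,2]$ the true exponent of $H$ lies.

The method samples, cuts and rounds, as in \citet{BV} and \citet{LNR}. The latter paper simulates an exact membership oracle, and so must give up on a very thin band near the boundary, which its authors single out as the main loss in their analysis. We let the band contain a constant fraction of the volume, and we believe every answer of the noisy test. After a randomized quantization of the observations, the test accepts $x$ with a probability $\psi(x)$ that is a nonincreasing function of $f(x)$. The walk is then exactly reversible for the density proportional to $\psi$. This density is not log-concave, but it is a mixture of uniform laws on nested convex sets of comparable volume, and that is enough for rapid mixing.

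Several ingredients come from elsewhere. The walk is the proximal sampler of \citet{LST}, implemented as in the In-and-Out method of \citet{KVZ}, and Lemma~\ref{lem:walk}(a,b) adapts arguments of that paper and of \citet{CCSW}. Chains that remain exact under noisy evaluations appear in \citet{CD}, \citet{AR} and \citet{CCDR}. Idealized methods that sample sublevel sets exactly are known to depend only on their volumes \citep{ZS,RR,Skilling}. The goal of reaching a top quantile is standard for infinitely armed bandits \citep{AAKA}, where the absence of geometry makes the cost exponential in $S$.

\section{Notation}

Let $\mu$ be the uniform probability measure on $K$. The body $K$ is known, so sampling from it and rounding it cost no queries. The function $f:K\to[0,1]$ is Borel, and each set $K_t=\{x\in K:f(x)\le t\}$ is convex. No continuity is assumed. A query at $x\in K$ returns $f(x)+\xi$, where $\E[e^{\lambda\xi}\mid x,\text{past}]\le e^{\lambda^2/2}$ for all real $\lambda$. In the lower bounds the noise is independent standard normal.

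Write $f^*=\inf_Kf$ and $V(t)=\mu(K_t)$. We call $V$ the \emph{value distribution}. Define
\[
q_s=\min\{t:V(t)\ge2^{-s}\},\qquad \Delta_s=q_{s-1}-q_s,\qquad \sigma_s^2=\sum_{j\ge0}2^{-j}\Delta_{s+j}^2,
\]
so that $H_S=\sum_{s=1}^S\sigma_s^{-2}$. A point $x$ \emph{has depth $S$} if $f(x)<q_S$, or equivalently $V(f(x))<2^{-S}$. Such a point is an $\epsilon$-minimizer whenever $V(f^*+\epsilon)\ge2^{-S}$.

The query budget is $T\ge2$. The letters $c,C$ denote positive universal constants, and $\tO$ hides powers of $\Lambda=C_0\log(2nT)$. The analysis excludes $(nT\Lambda)^{O(1)}$ events, each of probability $O(e^{-\Lambda})$. We call them \emph{negligible}, and take $C_0$ so large that their total probability is below $1/(10T^2)$.

\section{Random Walk on a Soft Convex Body}

A \emph{soft body} is a function $\psi:\R^n\to[0,1]$ such that every set $\{\psi>\lambda\}$ is convex and
\[
\1_{A_-}\le\psi\le\1_{A_+},\qquad 0<\Vol(A_+)\le4\Vol(A_-)<\infty,
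\]
for some convex sets $A_\pm$. Let $Z=\int\psi$, and let $\pi$ have density $\psi/Z$. We call the soft body \emph{round} if $\frac12I\preceq\mathrm{Cov}(\pi)\preceq2I$. In this section we assume access to a coin that, at any point $x$, accepts with probability $\psi(x)$.

With $h=1/(n^2\Lambda)$, one step of the walk from $X$ is as follows.
\begin{enumerate}
\item Draw $Y\sim\mathcal N(X,hI)$.
\item Draw $X'\sim\mathcal N(Y,hI)$ and toss the coin at $X'$. Repeat this trial until the coin accepts, and move to the accepted point.
\end{enumerate}

The first lemma collects known facts. Part (a) is from \citet{KLS}, parts (b) and (d) are from \citet{LV}, and part (c) is from \citet{Klartag}.

\begin{lemma}[Convex Bodies]\label{lem:known}
Let $X$ be uniform on a convex body $A\subset\R^n$, with mean $z$ and covariance between $cI$ and $CI$. For constants $c',C'$ depending only on $c,C$:
\begin{itemize}
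\item[(a)] $A$ contains the ball of radius $c'$ about $z$ and lies in the ball of radius $C'n$ about $z$;
\item[(b)] $P(|X-z|>C'r\sqrt n)\le e^{-r}$ for $r\ge1$;
\item[(c)] $\Var F(X)\le C'\log(2n)\,\E|\nabla F(X)|^2$ for smooth $F$.
\end{itemize}
Also, {\rm(d)} a log-concave density on $\R$ with standard deviation $\varsigma$ is at most $1/\varsigma$.
\end{lemma}

\begin{lemma}[Geometry of a Soft Body]\label{lem:geom}
Let $\psi$ be round. The uniform law on any convex $A$ with $A_-\subseteq A\subseteq A_+$ has covariance between $cI$ and $CI$. Moreover $\Var_\pi F\le C_P\,\E_\pi|\nabla F|^2$ for smooth $F$, with $C_P=C\log(2n)$.
\end{lemma}
\begin{proof}
A set used as a subscript refers to its uniform law. If two laws satisfy $\nu\le4\nu'$, then $\Var_\nu\le4\Var_{\nu'}$. For a linear functional of norm one, this gives
\[
\Var_{A_-}\le8,\qquad \Var_{A_+}\ge\tfrac18,\qquad \tfrac14\Var_{A_-}\le\Var_A\le4\Var_{A_+}.
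\]
By Chebyshev's inequality, some interval of length $4\Var_{A_-}^{1/2}$ has probability at least $3/4$ under $A_-$, hence at least $3/16$ under $A_+$. Lemma~\ref{lem:known}(d) now gives $\Var_{A_+}\le(64/3)^2\Var_{A_-}$, and the first claim follows.

Let $m=\E_{A_-}F$. For $A$ as above, $(m-\E_AF)^2\le\E_{A_-}(F-\E_AF)^2\le4\Var_AF$. By Lemma~\ref{lem:known}(c),
\[
\E_A(F-m)^2\le5\Var_AF\le C_P\,\E_A|\nabla F|^2 .
\]
The law $\pi$ is a mixture of the uniform laws on the sets $A=\{\psi>\lambda\}$, $0<\lambda<1$. Averaging over this mixture proves the second claim.
\end{proof}

Let $\mathcal P$ be the transition operator of the walk on $L^2(\pi)$, and let $\Pi$ be the projection onto the constants.

\begin{lemma}[Mixing and Cost of the Walk]\label{lem:walk}
Let $\psi$ be round. The walk is reversible for $\pi$, and when it is started from $\pi$:
\begin{itemize}
\item[(a)] $\|\mathcal P-\Pi\|\le\exp(-c/(n^2\Lambda^2))$;
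\item[(b)] the number $J$ of trials in any step satisfies $\E\min\{J,T\}\le C$;
\item[(c)] two points that are $k_2=\lceil Cn^3\Lambda^3\rceil$ steps apart have joint law within $e^{-\Lambda}$ of $\pi\otimes\pi$ in total variation.
\end{itemize}
\end{lemma}
\begin{proof}
For $X\sim\pi$, the accepted point is drawn from the conditional law of $X$ given $Y$. Hence $\mathcal P=QQ^*$, where $Q\Phi(x)=\E[\Phi(Y)\mid X=x]$, and the walk is reversible. For bounded $\Phi$ we have $\nabla Q\Phi(x)=h^{-1}\E[\Phi(Y)(Y-x)\mid X=x]$. Bessel's inequality gives $h|\nabla Q\Phi(x)|^2\le\Var(\Phi(Y)\mid X=x)$. By Lemma~\ref{lem:geom},
\[
\Var\,\Phi(Y)=\Var_\pi Q\Phi+\E\,\Var(\Phi(Y)\mid X)\ge(1+h/C_P)\Var_\pi Q\Phi .
\]
Thus $\|\mathcal P-\Pi\|\le(1+h/C_P)^{-1}$, which proves (a).

Let $p(y)$ be the probability that a trial from $y$ is accepted. Then $Y$ has density $p/Z$. Separating $y$ from $A_+$ by a hyperplane shows that $p(y)\le\exp(-\mathrm{dist}(y,A_+)^2/2h)$. Since $A_+$ contains a ball of radius $c$, its $r$-neighborhood has volume at most $(1+r/c)^n\Vol(A_+)$. Therefore
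\begin{equation}\label{eq:tail}
\Vol\{p\ge e^{-\lambda}\}\le4Z\exp\big(C\sqrt{\lambda/\Lambda}\big),\qquad\lambda\ge0 .
\end{equation}
Given $Y$, the variable $J$ is geometric with mean $1/p(Y)$. As $\log T\le\Lambda$,
\[
\E\min\{J,T\}\le\frac1Z\int\min\{1,Tp\}=\frac1Z\int_0^\infty e^{-\lambda}\,\Vol\{p\ge e^{-\lambda}/T\}\,d\lambda\le C .
\]

Finally, given the starting point and $Y$, the next point has density at most $Zh^{-n/2}/p(Y)$ with respect to $\pi$. The distance in (c) is therefore at most
\[
\|\mathcal P-\Pi\|^{k_2-1}\,(Zh^{-n/2})^{1/2}\,\E\,p(Y)^{-1/2}.
\]
Here $Z\le(Cn)^n$ by Lemmas~\ref{lem:known}(a) and~\ref{lem:geom}, and $\E\,p(Y)^{-1/2}=Z^{-1}\int\sqrt p\le C$ by \eqref{eq:tail}. Now (a) implies (c).
\end{proof}

Full independence costs $\tO(n^3)$ steps per point. For estimating averages, $\tO(n^2)$ steps per point are enough.

\begin{lemma}[Averages Along the Walk]\label{lem:avg}
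Let $X_1,\dots,X_N$ be taken from the stationary walk on a round soft body, $k_1=\lceil Cn^2\Lambda^4\rceil$ steps apart. Let $M_i=M(X_i,U_i)$ be symmetric matrices of order $d\le n+1$, where the $U_i$ are i.i.d.\ and independent of the walk. Suppose that $0\preceq M_i\preceq BI$, $\E M_i\preceq I$, $1\le B\le e^\Lambda$ and $N\ge CB\Lambda^2$. Then
\[
P\Big(\Big\|\frac1N\sum_iM_i-\E M_1\Big\|>\frac1{20}\Big)\le e^{-\Lambda}.
\]
The same holds if the $X_i$ are i.i.d.\ from any law.
\end{lemma}
\begin{proof}
Let $W$ be the centered average, and let $W'$ be its analogue for independent $X_i$. Fix an even integer $r\in[4\Lambda,4\Lambda+2]$. The matrix Bernstein inequality \citep{Tropp} gives $P(\|W'\|>1/40)\le2de^{-cN/B}$. Since $\|W'\|\le B$, it follows that $\E\,\mathrm{tr}(W')^r\le2d\,40^{-r}$.

Expand $\mathrm{tr}\,W^r$ into $d^r$ averages of products of $r$ matrix entries. In each product, group the factors by the index $i$ and integrate out the $U_i$. Its expectation takes the form $\langle1,g_1\mathcal P^{l_1}g_2\mathcal P^{l_2}\cdots g_j\rangle$, with $j\le r$, all $l_i\ge k_1$ and $\prod\|g_i\|_\infty\le B^r$. Replacing every $\mathcal P^{l_i}$ by $\Pi$ gives the corresponding term for $W'$. Hence, by Lemma~\ref{lem:walk}(a),
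\[
|\E\,\mathrm{tr}\,W^r-\E\,\mathrm{tr}(W')^r|\le r(dB)^r\|\mathcal P-\Pi\|^{k_1}\le40^{-r}.
\]
Markov's inequality gives $P(\|W\|>1/20)\le3d\,2^{-r}\le e^{-\Lambda}$.
\end{proof}

\section{Adaptive Query Procedure}

We now build the coin. The law of the noise may vary with the query point and with the past, so we first remove this dependence by quantization. Let $b=1+\sqrt{2\Lambda}$ and $\beta=b\sqrt{2\Lambda}$. An \emph{evaluation} of $x\in K$ with width $w\in[1/T,1]$ and level $t\in[0,1]$ proceeds as follows.
\begin{enumerate}
\item For $k=1,\dots,m=\lceil4\beta^2/w^2\rceil$, query $x$ and compare the answer with a fresh uniform variable on $[-b,b]$. Record $\zeta_k=b$ if the answer is larger, and $\zeta_k=-b$ otherwise.
\item Let $L=\max_{k\le m}(\bar\zeta_k-\beta/\sqrt k)$, where $\bar\zeta_k$ is the mean of $\zeta_1,\dots,\zeta_k$. Stop and \emph{reject} as soon as a term of this maximum exceeds $t$. Otherwise \emph{accept} and report $L$.
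\end{enumerate}
Points outside $K$ are rejected without a query.

\begin{lemma}[The Noisy Test Is an Exact Coin]\label{lem:test}
Outside negligible events, the evaluations made within the budget agree with ideal evaluations that use independent randomness and have the following properties.
\begin{itemize}
\item[(a)] $f(x)-w\le L\le f(x)$.
\item[(b)] The law of $L$ depends only on $f(x)$ and $w$, and is stochastically nondecreasing in $f(x)$.
\end{itemize}
Outside the same events, an evaluation that has made $k$ queries satisfies
\begin{equation}\label{eq:early}
f(x)-t\le3\beta/\sqrt k .
\end{equation}
\end{lemma}
\begin{proof}
The conditional mean of $\zeta_k$ is that of $f(x)+\xi$ clipped to $[-b,b]$. It differs from $f(x)$ by at most $\E(|\xi|-\sqrt{2\Lambda})_+\le2e^{-\Lambda}$. The law of a variable with values $\pm b$ is determined by its mean. So, outside negligible events, we may take $\zeta_k=b\,\mathrm{sign}(f(x)-U_k)$ with independent $U_k$ uniform on $[-b,b]$. Then $L$ is a nondecreasing function of $f(x)$ for fixed $(U_k)$.

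Define the ideal value by clipping $L$ to $[f(x)-w,f(x)]$. This preserves monotonicity and gives (a) and (b). By Hoeffding's inequality, each bound $|\bar\zeta_k-f(x)|\le\beta/\sqrt k$ fails with probability at most $2e^{-\Lambda}$. When all of them hold, clipping changes nothing, and making a $k$-th query with $k\ge2$ forces $f(x)-t\le2\beta/\sqrt{k-1}$. This gives \eqref{eq:early}, which is trivial for $k=1$.
\end{proof}

From now on all evaluations are ideal. Let $\psi_{t,w}(x)$ be the acceptance probability, and let $\pi_{t,w}$ have density proportional to it. On $K$ the function $\psi_{t,w}$ is a nonincreasing function of $f$, and $\1_{K_t}\le\psi_{t,w}\le\1_{K_{t+w}}$. Call the band $(t,w)$ \emph{admissible} if
\[
0<V(t+w)\le4V(t).
\]
In that case $\psi_{t,w}$ is a soft body, and one toss of its coin costs $\tO(w^{-2})$ queries. Each accepted evaluation also yields the \emph{certificate} $f(x)\le L+w$.

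\section{Stochastic Quasiconvex Optimization}

The algorithm has an integer parameter $g$ with $0\le g\le\log_2T$, which controls how far it looks beyond a plateau. Put $\theta=2^{-g-5}$ and $N=\lceil Cn\Lambda^4/\theta\rceil$. The state consists of a band $(t,w)$, an affine map that makes $\psi_{t,w}$ round, and a seed with law $\pi_{t,w}$. Initially $t=w=1$, so that $\pi_{t,w}=\mu$. Each epoch has four steps.
\begin{enumerate}
\item \textbf{Sample.} Run the walk for $\psi_{t,w}$ from the seed, in the rounded coordinates. Record points $X_1,\dots,X_N$ that are $k_1$ steps apart.
\item \textbf{Cut.} For $w'=1,\frac12,\frac14,\dots$, as long as $w'\ge1/T$, evaluate every $X_i$ afresh with width $w'$ and level $t$. For $v\le t$, let $\hat a(v)$ be the fraction of these evaluations with $L_i\le v$. A level $u\in w'\mathbb Z\cap[0,t-w']$ \emph{passes} if
\[
\hat a(u-w')\ge\theta\quad\text{and}\quad\hat a(u+w')\le3\,\hat a(u-w').
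\]
Stop at the first width $w'$ for which some level passes, and let $t'$ be the lowest such level.
\item \textbf{Round.} Take the affine map that gives the points with $L_i\le t'$ empirical mean zero and empirical covariance $I$.
\item \textbf{Reseed.} Continue the old walk and record $\lceil2\Lambda/\theta\rceil$ further points, $k_2$ steps apart. Evaluate them with width $w'$ and level $t'$. The first accepted point is the new seed, and $(t',w')$ is the new band.
\end{enumerate}
The algorithm halts if a step cannot be carried out. At any time it recommends the point with the lowest certificate so far. A completed epoch lowers the level by at least $w'\ge1/T$, so there are at most $T+1$ epochs.

\begin{lemma}[One Epoch]\label{lem:epoch}
Suppose that $(t,w)$ is admissible, that the map makes $\psi_{t,w}$ round, and that the seed has law $\pi_{t,w}$ given the bands and maps chosen so far. Outside negligible events:
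\begin{itemize}
\item[(a)] If Cut succeeds, the new state can be coupled with one that satisfies the same hypotheses, and some certificate is at most $t'$.
\item[(b)] Suppose that $\ell\ge8/T$, $\alpha+\ell\le t$, $V(\alpha)\ge2^{-g-2}V(t)$, and $V\le2V(\alpha)$ on $[\alpha,\alpha+\ell)$. Then Cut succeeds with $w'>\ell/8$.
\item[(c)] If Cut succeeds, then $V(t'-2w')<V(t)/2$.
\end{itemize}
If at most $T$ evaluations are counted in each step, the walk uses $\tO(2^gn^3)$ evaluations of width $w$ in expectation. The rest of the epoch uses $\tO(2^gn)$ evaluations, all of width at least $w'$.
\end{lemma}
\begin{proof}
\emph{The cut.} Let $z=\int\psi_{t,w}\,d\mu\le4V(t)$. The density of $\pi_{t,w}$ with respect to $\mu$ is at most $1/z$, with equality on $K_t$. Fix a width $w'$, and put $a(v)=P(L_1\le v)$. By Lemma~\ref{lem:test}(a),
\begin{equation}\label{eq:sandwich}
V(v)/z\le a(v)\le V(v+w')/z,\qquad v\le t .
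\end{equation}
Apply Lemma~\ref{lem:avg} to the scalars $\1\{L_i\le v\}/\max\{a(v),\theta\}$. For all widths and grid points, we get $|\hat a(v)-a(v)|\le\frac1{20}\max\{a(v),\theta\}$. In particular, $\hat a(v)\ge\theta$ implies $a(v)\ge0.95\,\theta$, and the latter implies $|\hat a(v)-a(v)|\le a(v)/19$.

If $u$ passes, then $a(u+w')\le\frac{10}3a(u-w')$. By \eqref{eq:sandwich}, the band $(u,w')$ is admissible, and $a(u)\ge\theta/2$. Also some $L_i\le u-w'$, which gives a certificate at most $u$.

Conversely, suppose that a grid point $u\le t-w'$ satisfies
\begin{equation}\label{eq:pass}
V(u-w')\ge2^{-g-2}V(t),\qquad V(u+2w')\le2V(u-w').
\end{equation}
Then \eqref{eq:sandwich} gives $a(u-w')\ge2\theta$ and $a(u+w')\le2a(u-w')$, so $u$ passes. For (b), take the dyadic width $w'\in(\ell/8,\ell/4]$ and the grid point $u$ with $u-w'\in[\alpha,\alpha+w')$. This point satisfies \eqref{eq:pass}. If (c) failed, then $u=t'-w'$ would satisfy \eqref{eq:pass}, contradicting the minimality of $t'$.

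\emph{The rounding.} Fix any admissible band $(u,w')$ on the grid with $u+w'\le t$ and $a(u)\ge\theta/2$. Since $\psi_{t,w}=1$ wherever $\psi_{u,w'}>0$, the law of $X_i$ given $L_i\le u$ is $\pi_{u,w'}$. Use coordinates in which this law has mean zero and covariance $I$. By Lemmas~\ref{lem:known}(a,b) and~\ref{lem:geom}, it is supported in $\{|x|\le Cn\}$ and gives mass at most $4e^{-\Lambda}$ to $\{|x|>C\Lambda\sqrt n\}$. Let $\tilde X_i=(X_i,1)$ and
\[
M_i=a(u)^{-1}\,\1\{L_i\le u,\ |X_i|\le C\Lambda\sqrt n\}\,\tilde X_i\tilde X_i^{\top}.
\]
Then $\frac{19}{20}I\preceq\E M_i\preceq I$, and Lemma~\ref{lem:avg} applies with $B=Cn\Lambda^2/\theta$. Outside negligible events, the truncation removes no point and the average of the $M_i$ lies between $0.9I$ and $1.1I$. Taking the Schur complement of the last entry shows that the empirical covariance lies between $\frac9{11}I$ and $\frac{11}9I$. A union bound over the bands shows that the new map makes $\psi_{t',w'}$ round.

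\emph{The seed.} By Lemma~\ref{lem:walk}(c) and the Markov property, the points recorded in Reseed can be coupled with i.i.d.\ samples from $\pi_{t,w}$ that are independent of the first three steps. Each is accepted with probability $a(t')\ge\theta/2$, so all are rejected with probability at most $e^{-\Lambda}$. The first accepted one has law $\pi_{t',w'}$ given the bands and maps. This completes (a).

\emph{The cost.} The walk is stationary and makes $Nk_1+\lceil2\Lambda/\theta\rceil k_2=\tO(2^gn^3)$ steps, so Lemma~\ref{lem:walk}(b) bounds its cost. Cut makes $N$ evaluations for each of $O(\log T)$ widths, and Reseed makes fewer than $N$.
\end{proof}

We apply the lemma inductively, and stop the analysis at the first epoch in which one of (a)--(c) fails. Counting at most $T$ evaluations per step is harmless, since a step that needs more exhausts the budget under either count. The width $w$ is known when an epoch starts. Hence a pathwise bound on the sum of $w^{-2}+(w')^{-2}$ over the epochs bounds the expected number of queries, up to the factor $\tO(2^gn^3)$.

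The resulting bound involves the quantity
\[
G_S=\min_{g\ge0}\;2^g\sum_{s=1}^S\Big(\max_{0\le j\le g}\Delta_{s+j}\Big)^{-2}.
\]

\begin{lemma}[Comparison of Complexities]\label{lem:GH}
For every value distribution, $G_S\le\sum_{s\le S}\Delta_s^{-2}$ and $G_S\le8H_S^2$. If the distribution is regular, in the sense that $\Delta_{s+j}\le\rho\,2^{j/3}\Delta_s$ for all $s\le S$ and $j\ge0$, then $G_S\le5\rho^2H_S$.
\end{lemma}
\begin{proof}
The first bound is the choice $g=0$. It implies the third, since regularity gives $\sigma_s^2\le5\rho^2\Delta_s^2$. For the second, note that $\sum_s\Delta_s\le1$, so $H_S\ge1$. Choose $g$ with $H_S\le2^g<2H_S$. For $s\le S$,
\[
\sigma_s^2\le2\max_{j\le g}\Delta_{s+j}^2+2^{-g-1}\le2\max_{j\le g}\Delta_{s+j}^2+\sigma_s^2/2 .
\]
Thus $\max_{j\le g}\Delta_{s+j}^2\ge\sigma_s^2/4$, and $G_S\le4\cdot2^gH_S\le 8H_S^2$.
\end{proof}

\begin{theorem}[Bound for All Quasiconvex Functions]\label{thm:main}
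There is an algorithm that, given only $K$ and $T$, makes at most $T$ queries and has the following property. For every quasiconvex $f$ and every $S\ge0$ with
\[
T\ge C\,n^3\,G_{S+1}\log^C(2nT),
\]
its output has depth $S$ with probability at least $1-1/T$.
\end{theorem}
\begin{proof}
For each $g\le\log_2T$, run $\lceil\log_2T\rceil+1$ independent copies of the algorithm. Divide the budget equally among them, and output the point with the lowest certificate overall.

Consider a copy whose $g$ attains the minimum in $G_{S+1}$. Say that an epoch has index $s$ if $2^{-s}\le V(t)<2^{-s+1}$, and put $\ell_s=\max_{0\le j\le g}\Delta_{s+1+j}$. For $s\le S$, the assumption on $T$ gives $\ell_s\ge8/T$. Lemma~\ref{lem:epoch}(b) applies to the interval $[q_{s+1+j},q_{s+j})$ for the maximizing $j$. So every epoch of index $s\le S$ succeeds with $w'>\ell_s/8$.

At most three epochs of index $s$ choose any given width $w'$. Indeed, if the first of them moves from $t$ to $t'$, then after the third the level is at most $t'-2w'$. By Lemma~\ref{lem:epoch}(c), the index then exceeds $s$. The widths are dyadic, and each old width is either $1$ or the previous new width. Hence
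\[
\sum_{\text{epochs of index}\,\le S}\big(w^{-2}+(w')^{-2}\big)\le C\sum_{s=0}^S\ell_s^{-2}.
\]
These epochs therefore use $\tO(n^3G_{S+1})$ queries in expectation. The last of them ends with $t'<q_S$ and produces a certificate at most $t'$. By Markov's inequality, the copy runs out of budget before this with probability at most $1/4$. Independence of the copies completes the proof.
\end{proof}

\begin{remark}
A trial of the walk needs $O(n^2)$ arithmetic operations and one membership test for $K$. Lemma~\ref{lem:walk}(b) counts trials outside $K$ as well. So the theorem remains true if a copy is also stopped when one step takes more than $T$ trials, and the running time is then polynomial in $n$ and $T$, given the initial seeds and rounding map.
\end{remark}

The square in Lemma~\ref{lem:GH} arises when many samples must be drawn from a set whose boundary is costly to detect. In fixed dimension, an enclosing ellipsoid supplies these samples for free.

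\begin{theorem}[Bound in Fixed Dimension]\label{thm:fixed}
There is an algorithm for which the conclusion of Theorem~\ref{thm:main} holds whenever $T\ge C_nH_{S+1}\log^C(2T)$, where $C_n$ depends only on $n$.
\end{theorem}
\begin{proof}
Let $E$ be the ball of radius $Cn$ about the origin of the rounded coordinates. By Lemmas~\ref{lem:known}(a) and~\ref{lem:geom}, $E\supseteq K_{t+w}$ and $\mu(K\cap E)\le DV(t)$, with $D=(C'n)^n$. Replace the walk by independent uniform samples from $K\cap E$, and omit Reseed. Set $\theta=2^{-g-3}/D$, and increase $\Lambda$ by $C\log D$. The analysis of Cut and Round used only that the sampling density is at most $1/z$, with equality on $K_t$, and that $2\theta z\le2^{-g-2}V(t)$. It therefore remains valid.

In each epoch, try the $O(\log^2T)$ pairs $(g,w')$ in increasing order of $2^g/(w')^2$, with fresh samples, until some level passes. Consider an epoch of index $s\le S$. The terms with $j>\log_2T$ contribute at most $1/T\le\sigma_{s+1}^2/2$ to $\sigma_{s+1}^2$. So some $j\le\log_2T$ satisfies
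\[
2^{-j}\Delta_{s+1+j}^2\ge\frac{\sigma_{s+1}^2}{2(1+\log_2T)},
\]
and in particular $\Delta_{s+1+j}\ge8/T$. By Lemma~\ref{lem:epoch}(b) with $g=j$, the epoch ends after $C_n\sigma_{s+1}^{-2}\log^C(2T)$ queries. As before, there are at most three epochs for each index and width. Summing over $s\le S$ proves the theorem.
\end{proof}

We now turn to accuracy in function value. Say that $f$ has \emph{volume growth} $\kappa\ge1$ if
\begin{equation}\label{eq:growth}
V(f^*+\lambda r)\ge\lambda^\kappa\,V(f^*+r)\qquad\text{for all }r>0,\ 0<\lambda<1 .
\end{equation}
Every convex function has volume growth $n$, as one sees by contracting a sublevel set towards a near-minimizer. Composing it with an unknown increasing function whose slopes lie in $[a_1,a_2]$ gives volume growth $na_2/a_1$. The condition also allows functions that are discontinuous, or nearly constant along most of a segment leading to the minimizer.

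\begin{theorem}[Accuracy and Regret Under Volume Growth]\label{thm:growth}
Let $f$ be quasiconvex with volume growth $\kappa$, where $\kappa$ is not known to the algorithm.
\begin{itemize}
\item[(a)] If $0<\epsilon<1$ and $T\ge Cn^3\kappa^3\epsilon^{-2}\log^C(2nT)$, the algorithm of Theorem~\ref{thm:main} outputs an $\epsilon$-minimizer with probability at least $1-1/T$.
\item[(b)] Run one copy with $g=0$, and query its recommendation repeatedly if it halts. Its queries $x_1,\dots,x_T$ satisfy
\[
\E\sum_{i=1}^T\big(f(x_i)-f^*\big)=\tO\big((n\kappa)^{3/2}\sqrt T\big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Take $g=0$, and put $\gamma=t-f^*$. By \eqref{eq:growth}, $V(t-\gamma/(2\kappa))\ge V(t)/2$. If $\gamma\ge16\kappa/T$, Lemma~\ref{lem:epoch}(b) shows that the epoch succeeds with $w'>\gamma/(16\kappa)$. For smaller $\gamma$ the same inequality holds whenever Cut succeeds, because $w'\ge1/T$. So each completed epoch multiplies $\gamma$ by at most $1-1/(16\kappa)$, and its old and new widths are at least $\gamma/(16\kappa)$.

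For $\epsilon\ge16\kappa/T$, an epoch with $\gamma>\epsilon$ thus uses $\tO(n^3\kappa^2\gamma^{-2})$ queries in expectation. Summing a geometric series, all such epochs together use $\tO(n^3\kappa^3\epsilon^{-2})$. Part (a) follows as in Theorem~\ref{thm:main}.

For (b), write $f(x_i)-f^*=\gamma+(f(x_i)-t)$, where $t$ is the level of the current epoch. Take $\epsilon=16(n\kappa)^{3/2}/\sqrt T$. By the same estimate, the first terms have expected sum at most $T\epsilon+\tO(n^3\kappa^3/\epsilon)$, which is of the required order.

By \eqref{eq:early}, an evaluation that makes $k$ queries contributes at most $3\beta\sqrt k$ to the sum of the second terms. By the Cauchy--Schwarz inequality this sum is at most $3\beta\sqrt{TM}$, where $M$ is the number of evaluations. A completed epoch has $t'\ge f^*$, and so $\gamma\ge w'\ge1/T$. Hence there are $O(\kappa\log T)$ epochs, and $\E M=\tO(n^3\kappa)$. After a halt, the recommended point has value at most $t$ and adds nothing to the second sum. The negligible events contribute at most $1$.
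\end{proof}

\section{Lower Bounds}

Fix $K$, a distribution function $V$ on $[0,1]$, and $S\ge1$. Let $T^*(K,V,S)$ be the least budget with which some algorithm finds a point of depth $S$, with probability at least $2/3$, for every quasiconvex function on $K$ with value distribution $V$. The algorithm may know $V$.

\begin{theorem}[Lower Bound for Every Distribution]\label{thm:lower}
For all $K$, $V$ and $S$, we have $T^*(K,V,S)\ge cH_S$.
\end{theorem}
\begin{proof}
Let $Q(v)=\min\{t:V(t)\ge v\}$ for $0<v\le1$, and $Q(0)=Q(0+)$. Let $\phi(x)=\mu\{y:y_1\le x_1\}$. Under $\mu$ the map $\phi$ is uniform on $[0,1]$, and the preimage of an interval is convex.

Put $I_0=[0,1]$. For each $s\ge1$, split $I_{s-1}$ into two disjoint intervals of equal length, and let an independent fair bit $\omega_s$ select one of them as $I_s$. Define
\[
r_\omega(y)=2^{-s}+\mathrm{dist}(y,I_s)\quad\text{for }y\in I_{s-1}\setminus I_s,
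\]
and $r_\omega=0$ on $\bigcap_sI_s$. Each set $\{r_\omega\le v\}$ is an interval of length $v$. So $f_\omega=Q\circ r_\omega\circ\phi$ is quasiconvex with value distribution $V$. Its points of depth $S$ lie in $J_S$, where $J_s=\phi^{-1}(I_s)$.

Take an algorithm with budget $T$ that succeeds with probability at least $2/3$ on every $f_\omega$. Let $T_s$ be the number of its queries in $J_{s-1}\setminus J_s$. These sets are disjoint, so it suffices to show that $\E T_s\ge c\sigma_s^{-2}$ for each $s\le S$.

Fix $s$ and condition on $\omega_1,\dots,\omega_{s-1}$. This determines $f_\omega$ outside $J_{s-1}$. Let $f_0$ agree with $f_\omega$ there and equal $q_{s-1}$ on $J_{s-1}$. A fixed point $x\in J_{s-1}$ lies in $J_{s+j-1}\setminus J_{s+j}$ with probability $2^{-j-1}$. By Young's convolution inequality,
\[
\E_\omega\big(f_0(x)-f_\omega(x)\big)^2\le\sum_{j\ge0}2^{-j-1}\Big(\sum_{i=0}^j\Delta_{s+i}\Big)^2\le\frac12\Big(\sum_{l\ge0}2^{-l/2}\Big)^2\sigma_s^2\le6\sigma_s^2 .
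\]
Let $m=\lceil\sigma_s^{-2}/216\rceil$, or any positive integer if $\sigma_s=0$. Stop the algorithm when it gives its output or chooses its $m$-th query in $J_{s-1}$, before that query is answered. Let $P_0$ and $P_\omega$ be the laws of the stopped transcript under $f_0$ and $f_\omega$. The chain rule gives
\[
\E_\omega\mathrm{KL}(P_0\,\|\,P_\omega)\le3(m-1)\sigma_s^2\le1/72 .
\]
By Pinsker's inequality, the joint law of $\omega$ and the transcript is within $1/12$ of the law under which they are independent and the transcript follows $P_0$.

Consider the event that either the stopped transcript contains at least $m/2$ queries in $J_{s-1}\setminus J_s$, or it ends with an output outside $J_s$. Under the independent law this event has probability at least $1/2$, because $\omega_s$ is a fair bit given the transcript. Under the true law it therefore has probability at least $5/12$. Averaging over the first $s-1$ bits, and subtracting the failure probability $1/3$, gives $P(T_s\ge m/2)\ge1/12$. Hence $\E T_s\ge m/24$.
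\end{proof}

\begin{corollary}[Lower Bounds Under Volume Growth]\label{cor}
On any convex body, consider the quasiconvex functions with volume growth $\kappa\ge1$. For $\epsilon\le1/4$, finding an $\epsilon$-minimizer with probability $2/3$ requires $c\kappa^3\epsilon^{-2}$ queries. For $T\ge\kappa^3$, the minimax expected regret is at least $c\kappa^{3/2}\sqrt T$.
\end{corollary}
\begin{proof}
Take $V(t)=(t/4\epsilon)^\kappa$ on $[0,4\epsilon]$, and $S=\lfloor\kappa\rfloor$. The functions $f_\omega$ above have infimum $0$ and satisfy \eqref{eq:growth}. Since $q_S\ge2\epsilon$, an $\epsilon$-minimizer has depth $S$. All gaps are at most $4\epsilon/\kappa$, so $H_S\ge c\kappa^3\epsilon^{-2}$. This proves the first claim.

If the expected regret is at most $T\epsilon/3$, a uniformly chosen query is an $\epsilon$-minimizer with probability at least $2/3$. For $\epsilon=c'\kappa^{3/2}/\sqrt T$ with $c'$ small, this contradicts the first claim.
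\end{proof}

The last construction is essentially one-dimensional, and Theorem~\ref{thm:fixed} shows that it is the worst case in every fixed dimension, up to logarithms and the shift from $S$ to $S+1$. In high dimension there are harder functions. We use a ball with a hidden spike, a familiar device in oracle lower bounds for convex bodies; see \citet{BGKKLS}.

\begin{theorem}[High Dimension Costs a Power]\label{thm:power}
For every $\alpha\in[1,4/3)$ there is $c_\alpha>0$ such that, for all large $n$, some ball $K\subset\R^n$, value distribution $V$ and $S=O(n)$ satisfy $H_{S+1}<\infty$ and
\[
T^*(K,V,S)\ge e^{c_\alpha n}H_{S+1}^{\alpha}.
\]
\end{theorem}
\begin{proof}
Fix an angle $a\in(0,\pi/8]$. Constants in this proof may depend on $a$. Let $\mathbb B$ be the unit ball and $K=\mathbb B/\sin a$. For a unit vector $u$ and $1\le\lambda\le1/\sin a$, put
\[
C_u(\lambda)=\mathrm{conv}\big(\lambda\mathbb B\cup\{u/\sin a\}\big),\qquad A_u=\{x\in C_u(1):\langle x,u\rangle\ge2\sin a\}.
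\]
The function $v(\lambda)=\mu(C_u(\lambda))$ is continuous and increases strictly to $1$. The set $A_u$ is a circular cone with base radius $\cos2a/\cos a$, and its points satisfy $\langle x,u\rangle\ge|x|\sin2a$. The set $C_u(1)$ contains $\mathbb B$ and lies in a cylinder of radius $1$ and bounded length. Hence
\[
R:=v(1)/\mu(A_u)=e^{O(\log n)}(\cos a/\cos2a)^n,\qquad D:=\log_2(1/v(1))=O(n).
\]
Let $\delta=R^{-1/2}$ and $\varphi(\lambda)=\frac12+\delta\log_2(v(\lambda)/v(1))$. Define
\[
\bar f_u(x)=\varphi\big(\min\{\lambda\ge1:x\in C_u(\lambda)\}\big),\qquad f_u=\bar f_u\1_{K\setminus A_u},\qquad f_0(x)=\varphi(\max\{1,|x|\}).
\]
For large $n$, the function $f_u$ takes values in $[0,1]$. It is quasiconvex, and its value distribution $V$ does not depend on $u$.

Let $S+1=\lceil\log_2(1/\mu(A_u))\rceil$. Then $q_S=1/2$, so the points of depth $S$ are exactly those of $A_u$. We have $\Delta_s=\delta$ for $s\le D$, and $\Delta_{S+1}=1/2$. Therefore
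\begin{equation}\label{eq:Hspike}
H_{S+1}\le D\delta^{-2}+\sum_{D<s\le S+1}4\cdot2^{S+1-s}\le(D+16)R .
\end{equation}

Now let $u$ be uniform on the sphere. For a unit vector $e$ and $0<\eta\le\pi/4$,
\[
P(\langle e,u\rangle\ge\sin\eta)\le\cos^n\eta,
\]
because the corresponding sector of $\mathbb B$ lies in the ball of radius $\cos\eta$ about $e\sin\eta$. If $x\ne0$ and $\langle x,u\rangle\le|x|\sin a$, then $C_u(\lambda)$ lies in the half-space $\{y:\langle y,x\rangle\le\lambda|x|\}$, so $\bar f_u(x)=f_0(x)$. At all other points these functions differ by at most $\delta D$.

Consider an algorithm with budget $T$. The divergence of its transcript under $f_0$ from its transcript under $\bar f_u$, averaged over $u$, is at most $\frac12T\delta^2D^2\cos^na$. Under $f_0$, the probability that some query or the output lies in $A_u$ is at most $(T+1)\cos^n2a$. The runs on $f_u$ and $\bar f_u$ coincide until a point of $A_u$ is chosen. By Pinsker's inequality, the average probability of success on $f_u$ is at most
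\[
(T+1)\cos^n2a+\tfrac12\big(T D^2R^{-1}\cos^na\big)^{1/2}.
\]
Hence $T^*(K,V,S)\ge e^{-O(\log n)}(\cos2a)^{-n}$. Finally,
\[
\frac{\log(1/\cos2a)}{\log(\cos a/\cos2a)}\longrightarrow\frac43\qquad\text{as }a\to0 .
\]
Choose $a$ so that this ratio exceeds $\alpha$, and compare with \eqref{eq:Hspike}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2013)]{AFHKR} A.~Agarwal, D.~Foster, D.~Hsu, S.~Kakade and A.~Rakhlin. Stochastic convex optimization with bandit feedback. \emph{SIAM J. Optim.}, 2013.

\bibitem[Andrieu and Roberts(2009)]{AR} C.~Andrieu and G.~Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.}, 2009.

\bibitem[arXiv:2612.49284(2027)]{cubic} Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. Preprint, arXiv:2612.49284.

\bibitem[Aziz et~al.(2018)]{AAKA} M.~Aziz, J.~Anderton, E.~Kaufmann and J.~Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. \emph{ALT}, 2018.

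\bibitem[Belloni et~al.(2015)]{BLNR} A.~Belloni, T.~Liang, H.~Narayanan and A.~Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. \emph{COLT}, 2015.

\bibitem[Bertsimas and Vempala(2004)]{BV} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. \emph{J. ACM}, 2004.

\bibitem[Brieden et~al.(2001)]{BGKKLS} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 2001.

\bibitem[Ceperley and Dewing(1999)]{CD} D.~Ceperley and M.~Dewing. The penalty method for random walks with uncertain energies. \emph{J. Chem. Phys.}, 1999.

\bibitem[Chen et~al.(2022)]{CCSW} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.

\bibitem[Chen et~al.(2026)]{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

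\bibitem[Combes et~al.(2020)]{CPF} R.~Combes, A.~Prouti\`ere and A.~Fauquette. Unimodal bandits with continuous arms: order-optimal regret without smoothness. \emph{SIGMETRICS}, 2020.

\bibitem[Cope(2009)]{Cope} E.~Cope. Regret and convergence bounds for a class of continuum-armed bandit problems. \emph{IEEE Trans. Automat. Control}, 2009.

\bibitem[Fokkema et~al.(2024)]{FHLM} H.~Fokkema, D.~van der Hoeven, T.~Lattimore and J.~Mayo. Online Newton method for bandit convex optimisation. \emph{COLT}, 2024.

\bibitem[Gbaguidi and Hermant(2026)]{GH} E.~Gbaguidi and J.~Hermant. Accelerated stochastic zeroth-order quasar-convex optimization. arXiv:2607.19965.

\bibitem[Grill et~al.(2015)]{GVM} J.-B.~Grill, M.~Valko and R.~Munos. Black-box optimization of noisy functions with unknown smoothness. \emph{NIPS}, 2015.

\bibitem[Hazan et~al.(2015)]{HLS} E.~Hazan, K.~Levy and S.~Shalev-Shwartz. Beyond convexity: stochastic quasi-convex optimization. \emph{NIPS}, 2015.

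\bibitem[Kannan et~al.(1995)]{KLS} R.~Kannan, L.~Lov\'asz and M.~Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.}, 1995.

\bibitem[Klartag(2023)]{Klartag} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.

\bibitem[Kook et~al.(2024)]{KVZ} Y.~Kook, S.~Vempala and M.~Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. \emph{NeurIPS}, 2024.

\bibitem[Lee et~al.(2021)]{LST} Y.~T.~Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.

\bibitem[Liang et~al.(2014)]{LNR} T.~Liang, H.~Narayanan and A.~Rakhlin. On zeroth-order stochastic convex optimization via random walks. arXiv:1402.2667.

\bibitem[Lov\'asz and Vempala(2007)]{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.

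\bibitem[Rajaraman and Han(2026)]{RH} N.~Rajaraman and Y.~Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.

\bibitem[Roberts and Rosenthal(1999)]{RR} G.~Roberts and J.~Rosenthal. Convergence of slice sampler Markov chains. \emph{J. R. Stat. Soc. B}, 1999.

\bibitem[Shamir(2013)]{Shamir} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT}, 2013.

\bibitem[Skilling(2006)]{Skilling} J.~Skilling. Nested sampling for general Bayesian computation. \emph{Bayesian Anal.}, 2006.

\bibitem[Tropp(2012)]{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.

\bibitem[Yu and Mannor(2011)]{YM} J.~Y.~Yu and S.~Mannor. Unimodal bandits. \emph{ICML}, 2011.

\bibitem[Zabinsky and Smith(1992)]{ZS} Z.~Zabinsky and R.~Smith. Pure adaptive search in global optimization. \emph{Math. Program.}, 1992.

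\end{thebibliography}
\end{document}
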